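\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{informalresult}{Informal Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\toP}{\xrightarrow{\P}}

\title{A Short Proof of the BBP Phase Transition\\ for a Doubly Sparse Deformed Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dumitriu, Flynn, and Wang \cite{DFW} on the top eigenvalues
and eigenvectors of a sparse sub-Gaussian Wigner matrix deformed by finitely many sparse
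sub-Gaussian spikes. The proof covers their whole range of noise sparsity ($nq\gg\log n$) and spike
sparsity ($np\to\infty$), includes the tail bounds, and improves the noise term in the error from
$(\log n/nq)^{1/4}$ to $(\log n/nq)^{1/2}$. We bound the norm of the noise by one comparison with a
small Gaussian matrix, compute two traces of the resolvent at a fixed real point, and write down
approximate eigenvectors. No large deviation principle, local or global semicircle law, or complex
analysis is used. The only probabilistic results quoted are the inequalities of Hoeffding,
Bernstein, and Hanson--Wright, and the classical bound on the norm of a GOE matrix.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview}

\paragraph{Spiked Random Matrix Models.}
A spiked model is the sum of a low-rank signal and a random noise matrix. It is the standard
setting in which to test principal component analysis (PCA), and it poses two problems.
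\begin{itemize}
\item \textbf{Distinguishability:} Do the top eigenvalues reveal that a signal is present?
\item \textbf{Recovery:} Do the top eigenvectors point toward that signal?
\end{itemize}

\paragraph{BBP Phase Transition.}
Both answers change at a critical signal strength. The transition is named after Baik, Ben Arous,
and P\'ech\'e \cite{BBP}, who found it for sample covariance matrices. For additive deformations of
dense matrices, see \cite{Pec,FP,CDF} for the eigenvalues and \cite{BGN} for the eigenvectors.

\paragraph{Doubly Sparse PCA.}
Dumitriu, Flynn, and Wang showed that the transition is unchanged when each coordinate of a spike is
kept with probability $p$ and each entry of the noise with probability $q$.

\begin{informalresult}[\cite{DFW}]
Let $np\to\infty$ and $nq\gg\log n$. After normalization, a spike of strength $\theta$ behaves as
follows:
\begin{itemize}
\item for $\theta>1$, its eigenvalue tends to $\theta+1/\theta$ and its squared overlap with the
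eigenvector tends to $1-1/\theta^2$;
\item for $\theta\le1$, these limits are $2$ and $0$.
\end{itemize}
\end{informalresult}

Their proof rests on two substantial theorems about sparse matrices, a large deviation principle
and a local law. The statement itself involves only macroscopic scales, which suggests a question:
\begin{center}
\textit{Does the doubly sparse BBP theorem follow directly from textbook inequalities?}
\end{center}

\paragraph{A Direct Proof.}
It does, in three steps. Write $H$ for the normalized noise, $x_j$ for the normalized spikes, and
$X$ for the deformed matrix.
\begin{enumerate}
\item The trace moments of $H$ are dominated by those of a small matrix that is a conditional
expectation of a GOE matrix. Jensen's inequality then gives $\|H\|\le2+o(1)$.
\item A column of $H$ is the same kind of random vector as a spike, so one concentration lemma
serves for both. Fix $t>1$ and let $z=t+1/t$ and $G=(z-H)^{-1}$. Applied to the columns, the lemma
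determines $\tr G$ and $\tr G^2$. Applied to the spikes, it determines $x_l^TGx_j$ and
$x_l^TG^2x_j$.
\item It follows that $(X-z)Gx_j\approx(\theta_j/t-1)x_j$. The choice $t=\theta_j$ produces an
outlier together with its eigenvector. The limit $t\downarrow1$ shows that the eigenvectors at the
edge carry no signal.
\end{enumerate}
The resolvent is only evaluated at deterministic real points, so no estimate has to be uniform in
$z$.

\subsection{Doubly Sparse Literature Review}

\paragraph{The Original Proof.}
In \cite{DFW}, outliers of the noise are excluded by the large deviation principle of Augeri and
Basak \cite{AB}. The diagonal of the resolvent and the number of eigenvalues near the edge come from
the local law of He, Wang, and Zhu \cite{HWZ}. The outliers of $X$ are then found as roots of an
$r\times r$ determinant, following \cite{BGN}. The overlaps for $\theta_i>1$ are computed with the
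Davis--Kahan theorem, Vitali's theorem, and Cauchy's formula. We keep one idea from that proof,
which is to apply the Hanson--Wright inequality conditionally on the support of a spike. By also
averaging over the support, we need only traces of the resolvent. The sequel \cite{DFW2} studies
thresholding algorithms for the same model and quotes the spectral result from \cite{DFW}.

\paragraph{Similar Sparse Models.}
The closest later work we know is that of Geng, He, Liu, and Zou \cite{GHLZ}, who give a
streamlined proof of the eigenvalue limits for noise with a deterministic variance profile. It
combines truncation, the moment bound \cite[Theorem 4.8]{LvHY}, a second moment comparison for the
large entries, the semicircle law, an isotropic law for polynomials, and Rouch\'e's theorem. Their
theorem allows arbitrary deterministic spikes, which ours does not. It does not include the overlaps
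or the tail bounds of \cite{DFW}.

\paragraph{Random Matrix Theory Tools.}
Comparing a sparse matrix with a smaller dense one, one walk shape at a time, is the method of
Bandeira and van Handel \cite{BvH}. Lata{\l}a, van Handel, and Youssef \cite{LvHY} treat bounded
non-symmetric entries by means of a skewed comparison variable; see also \cite[Lemma 3.1]{GHLZ}.
Altschuler, Oliveira Santos, Tikhomirov, and Youssef \cite{AOSTY} reach sub-Gaussian entries by
truncating, quoting \cite{LvHY}, and tuning the dimension of the comparison matrix for the
remainder. Their Remark 2.1, due to van Handel, outlines another comparison that ends with the
Bai--Yin theorem and Talagrand's inequality. Lemma~\ref{lem:norm} builds on these ideas. What we add
is a choice of comparison matrix for which none of those further steps is needed.

The other ingredients are familiar. Lemma~\ref{lem:quad} is a crude sparse Hanson--Wright
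inequality; sharper ones are in \cite{Zhou,HWZ}. The Schur complement identities in
Lemma~\ref{lem:res} are the usual starting point for the semicircle law \cite{BGK}. Our test vectors
come from the eigenvector formula of \cite{BGN}, with the random eigenvalue replaced by its limit.
Passing from a small residual to a nearby eigenvector is the simplest case of \cite{DK}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm,
$\odot$ for the entrywise product, and $\preceq$ for the semidefinite order. A symmetric matrix $M$
has eigenvalues $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ and orthonormal eigenvectors $u_i(M)$. A
random variable $\xi$ is \emph{$K$-sub-Gaussian} if $\E|\xi|^m\le(K\sqrt m)^m$ for all $m\ge1$.

The positive constants $C,c$, and those implicit in $O(\cdot)$, may change from line to line. They
depend only on $K$, on the signal strengths, and on the fixed parameter $t$ or $\eta$ when there is
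one. They never depend on $n,p,q$, or $\delta$. For vectors and matrices, $O(\cdot)$ refers to the
norm. A parameter $\delta>0$ is \emph{small} if it is below a constant of the same kind.

\section{Model Setup}

The model is that of \cite{DFW}. We state explicitly the independence and the uniform sub-Gaussian
bound that are used there.

\subsection{The Spikes}

Fix $r\ge1$ and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$ with
$\theta_1>\dots>\theta_r>0$. Let $s$ be the number of $j$ with $\theta_j>1$. Throughout, $n>r$ and
$p,q\in(0,1]$.

\begin{assumption}[Sparse Sub-Gaussian Spikes]\label{as:spike}
For $j\in[r]$, $v_j=\tilde v_j\odot b_j\in\mathbb R^n$. The coordinates of $\tilde v_j$ are centered
and $K$-sub-Gaussian with variance $1$, those of $b_j$ are $\mathrm{Ber}(p)$, and all $2rn$
coordinates are independent.
\end{assumption}

\subsection{The Noise}

\begin{assumption}[Sparse Sub-Gaussian Noise]\label{as:noise}
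$W$ and $A$ are real symmetric $n\times n$ matrices whose entries on and above the diagonal are
independent of each other and of the spikes. The entries of $A$ are $\mathrm{Ber}(q)$. Those of $W$
are centered and $K$-sub-Gaussian, with variance $1$ off the diagonal and $2$ on it.
\end{assumption}

The entries of $W$ need not be identically or symmetrically distributed.

\subsection{The Model}

Assumptions \ref{as:spike} and \ref{as:noise} are always in force. Put $x_j=v_j/\sqrt{np}$ and
$U=[x_1\ \cdots\ x_r]$. The observed matrix is
\begin{equation}\label{model}
X=U\Theta U^T+H=\sum_{j=1}^r\theta_jx_jx_j^T+H,\qquad H=\frac1{\sqrt{nq}}\,W\odot A .
\end{equation}

\subsection{The Tasks}

A test \emph{distinguishes} the planted model \eqref{model} from the null model $X=H$ if both of its
error probabilities tend to $0$. A unit vector $u$ computed from $X$ \emph{weakly recovers} $v_j$ if
$|\langle u,v_j\rangle|/\|v_j\|$ exceeds a positive constant with probability tending to $1$.

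\section{Main Results}

\begin{assumption}[Sparsity]\label{as:sparse}
As $n\to\infty$, both $np$ and $\tau:=nq/\log n$ tend to infinity.
\end{assumption}

\begin{definition}[Probability Bound]\label{def:likely}
An event is \emph{$\delta$-likely} if it fails with probability at most
\begin{equation}\label{fail}
C\exp(-c\,np\,\delta^2)+Cn\exp(-c\,nq\,\delta^2).
\end{equation}
\end{definition}

Under Assumption \ref{as:sparse}, \eqref{fail} tends to $0$ for each fixed $\delta$. So a random
variable that is $O(\delta)$ on a $\delta$-likely event, for every small $\delta$, tends to $0$ in
probability.

\begin{theorem}[Doubly Sparse BBP: Eigenvalues]\label{thm:val}
For all $n,p,q$ and all small $\delta$, it is $\delta$-likely that
\[
\Big|\lambda_i(X)-\Big(\theta_i+\frac1{\theta_i}\Big)\Big|\le C\delta\qquad\text{for all }i\le s .
\]
Under Assumption \ref{as:sparse}, for each fixed $i\ge1$,
\[
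\lambda_i(X)\toP\begin{cases}\theta_i+1/\theta_i,& i\le s,\\ 2,& i>s.\end{cases}
\]
\end{theorem}

\begin{corollary}[Distinguishability]
Let Assumption \ref{as:sparse} hold, let $s\ge1$, and fix $z\in(2,\theta_s+1/\theta_s)$. The test
$\lambda_1(X)>z$ distinguishes the two models. In the planted model, exactly $s$ eigenvalues exceed
$z$ with probability tending to $1$.
\end{corollary}

\begin{proof}
Use Theorem \ref{thm:val} for the planted model and Lemma \ref{lem:norm} for the null model.
\end{proof}

\begin{theorem}[Doubly Sparse BBP: Eigenvectors]\label{thm:vec}
For all $n,p,q$ and all small $\delta$, it is $\delta$-likely that
\[
\Big|\langle u_i(X),x_i\rangle^2-\Big(1-\frac1{\theta_i^2}\Big)\Big|\le C\delta
\quad\text{and}\quad
\langle u_i(X),x_j\rangle^2\le C\delta^2
\qquad\text{for all }i\le s,\ j\in[r]\setminus\{i\}.
\]
Under Assumption \ref{as:sparse}, for each fixed $i\ge1$ and $j\in[r]$,
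\[
\langle u_i(X),x_j\rangle^2\toP
\begin{cases}1-1/\theta_i^2,& i=j\le s,\\ 0,&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{corollary}[Weak Recovery]
Under Assumption \ref{as:sparse}, $u_i(X)$ weakly recovers $v_i$ for each $i\le s$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:vec} with $\|x_i\|\toP1$, which is part of Lemma \ref{lem:res}.
\end{proof}

\paragraph{The Bounds in Their Original Form.}
Theorems 4 and 7 of \cite{DFW} correspond to the choice
\[
\delta=\max\{(\log np)^{-\gamma},\ \tau^{-1/4}\},\qquad\gamma>0,
\]
of which their error parameter $\Lambda$ is a constant multiple. This $\delta$ tends to $0$. For any
fixed $D>0$ and all large $n$, the failure probability \eqref{fail} is at most
\begin{equation}\label{orig}
C\exp\Big(-\frac{c\,np}{(\log np)^{2\gamma}}\Big)+Cn^{1-c\sqrt\tau}
\le\max\Big\{\exp\Big(-\frac c2\,\frac{np}{(\log np)^{2\gamma}}\Big),\ n^{-D}\Big\}.
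\end{equation}
The failure probability in \cite{DFW} has the form
\[
\max\Big\{r(r-1)\exp\Big(-\frac{c'\,np}{(\log np)^{2\gamma}}\Big),\ rn^{\max\{-2,-D\}},\
e^{-c''nq}\Big\}
\]
for some $c',c'',D>0$, so \eqref{orig} implies it when $r\ge2$.

When $r=1$, the prefactor $r(r-1)$ has to be read as $1$, and \eqref{orig} again gives the bound.
The literal reading would assert a polynomially small failure probability, and that is false. Indeed,
if $np=o(\log n)$, then with probability $(1-p)^n=n^{-o(1)}$, independently of $H$, we have $v_1=0$
and $X=H$.

Finally, taking $\delta$ to be a large multiple of $(np)^{-1/2}+\tau^{-1/2}$ shows that the errors
are of at most that order in probability.

\section{Future Directions}

The tail bounds above do not use Assumption \ref{as:sparse}. If $np\to\infty$ and $\tau$ is merely a
large constant, they still locate the outliers and their overlaps up to $O(\tau^{-1/2})$. Our
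constants are too crude to identify the smallest $\tau$ at which PCA succeeds. We also have not
tracked their dependence on $r$ or on $\theta_s-1$, as one would need to do for a growing number of
spikes or for signals approaching the threshold.

\section{Preliminary Lemmas}

We quote four standard inequalities, each valid for all $\zeta>0$. In the first two, $\xi$ is a
vector of independent, centered, $K$-sub-Gaussian variables, and $w$ and $M$ are deterministic.
\begin{itemize}
\item \emph{Hoeffding} \cite[Theorem 2.6.3]{Ver}:
$\P(|\langle\xi,w\rangle|>\zeta)\le2\exp(-c\zeta^2/\|w\|^2)$.
\item \emph{Hanson--Wright} \cite[Theorem 1.1]{RV}:
\[
\P(|\xi^TM\xi-\E\,\xi^TM\xi|>\zeta)\le2\exp\big(-c\min\{\zeta^2/\|M\|_F^2,\ \zeta/\|M\|\}\big).
\]
\item \emph{Bernstein} \cite[Theorem 2.8.4]{Ver}: a sum $T$ of independent centered variables, each
bounded by $1$ in absolute value, satisfies
$\P(|T|>\zeta)\le2\exp\big(-\zeta^2/(2\E T^2+2\zeta/3)\big)$.
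\item \emph{GOE norm} \cite[Theorem II.11]{DS}: let $\Gamma$ be an $N\times N$ GOE matrix, with
variance $1$ off the diagonal and $2$ on it. Then $\P(\|\Gamma\|>2\sqrt N+\zeta)\le2e^{-\zeta^2/4}$.
Integrating this tail gives
\begin{equation}\label{goe}
\big(\E\|\Gamma\|^{2k}\big)^{1/2k}\le2\sqrt N+(2\cdot4^kk!)^{1/2k}\le2\sqrt N+3\sqrt k,
\qquad k=1,2,\dots
\end{equation}
\end{itemize}

\subsection{No Spectral Outliers for the Noise}

\begin{lemma}\label{lem:norm}
For each fixed $\eta>0$, we have $\P(\|H\|>2+\eta)\le Cne^{-c\,nq}$.
\end{lemma}

The moments of a Gaussian cannot dominate those of $W_{ij}$, because the odd ones vanish and the
even ones may be too small. We repair the first defect by adding a small skewed variable, and the
second by shrinking the dimension.

\begin{proof}
Fix $\epsilon\in(0,1)$, to be chosen in terms of $\eta$ at the end.

\smallskip\noindent\textbf{The Comparison Matrix.}
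Let $\Gamma,\Gamma'$ be independent GOE matrices, of a size $N$ specified below, and define
\[
Z_{ij}=\E\big[\Gamma'_{ij}\bigm|\mathbf 1_{\{\Gamma'_{ij}>1\}}\big],\qquad Y=\Gamma+\epsilon Z .
\]
Then $Y=\E[\Gamma+\epsilon\Gamma'\mid\Gamma,Z]$, and $\Gamma+\epsilon\Gamma'$ has the law of
$\sqrt{1+\epsilon^2}\,\Gamma$. By Jensen's inequality and \eqref{goe},
\begin{equation}\label{Ynorm}
\big(\E\|Y\|^{2k}\big)^{1/2k}\le\sqrt{1+\epsilon^2}\,\big(2\sqrt N+3\sqrt k\big).
\end{equation}

The variable $Z_{ij}$ is centered and takes two values. The positive value is the less likely one,
and hence the larger in modulus. So all moments of $Z_{ij}$ are nonnegative, and $\E Z_{ij}^3>0$.
Every term in the binomial expansion of $\E Y_{ij}^m$ is therefore nonnegative, and
\[
\E Y_{ij}^m\ge\E\Gamma_{ij}^m\quad(m\text{ even}),\qquad
\E Y_{ij}^m\ge\epsilon^3\,\E Z_{ij}^3\;\E\Gamma_{ij}^{m-3}\quad(m\ge3\text{ odd}).
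\]
Since $\E\Gamma_{ij}^{2l}\ge l!$, Stirling's formula gives $\E Y_{ij}^m\ge(c_\epsilon\sqrt m)^m$ for
all $m\ge3$, where $c_\epsilon>0$ depends only on $\epsilon$. Let $L=\max\{1,K/c_\epsilon\}^3$. If
$W_{ij}$ and $Y_{i'j'}$ are both diagonal or both off-diagonal entries, then
\begin{equation}\label{dom}
|\E W_{ij}^m|\le L^{m-2}\,\E Y_{i'j'}^m\qquad\text{for all }m\ge2 .
\end{equation}
For $m\ge3$ this follows from $m\le3(m-2)$. For $m=2$ it holds because $W$ and $\Gamma$ have the
same variances. Now set
\[
d=nq/L^2,\qquad k=\lceil\epsilon^2d\rceil,\qquad N=\lceil d\rceil+k .
\]
We may assume $\epsilon^2d\ge1$, since otherwise $nq$ is bounded and the lemma holds with a large
$C$. Then $k\le2\epsilon^2d$ and $N\le(1+3\epsilon^2)d$.

\smallskip\noindent\textbf{Comparing Walks.}
Expand $\E\tr H^{2k}$ and $\E(Y^{2k})_{11}$ over closed walks of length $2k$. All entries are
centered, so in either sum a walk contributes only if it uses each of its edges (unordered pairs,
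loops allowed) at least twice. Group these walks by their \emph{shape} $\sigma$, obtained by renaming
the vertices $1,2,\dots$ in order of first appearance. If $\sigma$ has $\nu=\nu(\sigma)$ vertices and
$\mu$ distinct edges, then $\nu-1\le\mu\le k$. The expected product of the entries of $Y$ along a
walk depends only on its shape; call it $\omega(\sigma)\ge0$.

The edge multiplicities sum to $2k$. So by \eqref{dom}, the expected product of the entries of $H$
along a walk of shape $\sigma$ is at most
\[
(nq)^{-k}q^{\mu}L^{2k-2\mu}\,\omega(\sigma)=d^{-k}(d/n)^{\mu}\,\omega(\sigma)
\le d^{-k}(d/n)^{\nu-1}\,\omega(\sigma).
\]
At most $n^\nu$ walks in $[n]$ have shape $\sigma$. In $[N]$, the number of walks of shape $\sigma$
that start at $1$ is $(N-1)\cdots(N-\nu+1)\ge d^{\nu-1}$. Hence
\[
\E\|H\|^{2k}\le\E\tr H^{2k}\le nd^{-k}\sum_\sigma d^{\nu(\sigma)-1}\omega(\sigma)
\le nd^{-k}\,\E(Y^{2k})_{11}\le nd^{-k}\,\E\|Y\|^{2k}\le n\beta^{2k},
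\]
where $\beta=\sqrt{1+\epsilon^2}\,(2\sqrt{1+3\epsilon^2}+5\epsilon)$, by \eqref{Ynorm}. Choose
$\epsilon$ so that $\beta<2+\eta$. Since $k\ge\epsilon^2nq/L^2$, Markov's inequality gives
$\P(\|H\|>2+\eta)\le n(\beta/(2+\eta))^{2k}\le ne^{-c\,nq}$.
\end{proof}

\subsection{Concentration for Sparse Vectors}

We will apply the next lemma with $\rho=q$ to the columns of $H$, and with $\rho=p$ to the spikes.

\begin{lemma}\label{lem:quad}
Let $x=(\xi\odot b)/\sqrt{n\rho}\in\mathbb R^n$, where the $\xi_a$ are centered and $K$-sub-Gaussian
with variance $1$, the $b_a$ are $\mathrm{Ber}(\rho)$, and all are independent. Let $M$ be a
deterministic matrix and $w$ a deterministic vector. For $0<\delta\le1$, with probability at least
$1-8e^{-c\,n\rho\,\delta^2}$,
\[
\Big|x^TMx-\frac1n\tr M\Big|\le2\delta\|M\|\qquad\text{and}\qquad
|\langle x,w\rangle|\le\delta\|w\| .
\]
\end{lemma}

\begin{proof}
By scaling, assume $\|M\|=\|w\|=1$. Let $S$ be the support of $b$. By Bernstein's inequality, with
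probability at least $1-4e^{-n\rho\delta^2/3}$,
\[
|S|\le2n\rho\qquad\text{and}\qquad\Big|\sum_{a\in S}M_{aa}-\rho\tr M\Big|\le n\rho\delta .
\]
Condition on such an $S$. The principal submatrix $M_S$ has $\|M_S\|\le1$ and
$\|M_S\|_F^2\le2n\rho$, and $n\rho\,x^TMx=\xi_S^TM_S\xi_S$ has mean $\sum_{a\in S}M_{aa}$. The
Hanson--Wright inequality with $\zeta=n\rho\delta$ gives the first claim. Hoeffding's inequality for
$\langle\xi_S,w_S\rangle$ with $\zeta=\sqrt{n\rho}\,\delta$ gives the second.
\end{proof}

\subsection{The Resolvent at a Real Point}

Fix $t>1$, and let $z=t+1/t>2$ and $\eta=(z-2)/2$. Define
\[
G=(z-H)^{-1}\ \text{ if }\|H\|\le2+\eta,\qquad G=0\ \text{ otherwise},\qquad g_m=\frac1n\tr G^m .
\]
In both cases $0\preceq G\preceq\eta^{-1}I$. By convention $G^0=I$, so $g_0=1$.

\begin{lemma}\label{lem:res}
For each fixed $t>1$ and all small $\delta$, there is a $\delta$-likely event $\mathcal A_t$ on
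which $\|H\|\le2+\eta$ and
\[
g_1=\frac1t+O(\delta),\qquad g_2=\frac1{t^2-1}+O(\delta),\qquad
U^TG^mU=g_mI_r+O(\delta)\quad(m=0,1,2).
\]
\end{lemma}

\begin{proof}
We may assume $\delta\ge1/n$, since otherwise \eqref{fail} exceeds $1$ for a suitable $C$.

\smallskip\noindent\textbf{The Columns.}
For $a\in[n]$, define $G^{(a)}$ in the same way as $G$, but from $H$ with row and column $a$
deleted, and pad it with zeros in row and column $a$. Let $h_a$ be column $a$ of $H$ with its
diagonal entry divided by $\sqrt2$. Then $h_a$ is independent of $G^{(a)}$ and is a vector of the
kind in Lemma~\ref{lem:quad}, with $\rho=q$. By Lemmas \ref{lem:norm} and \ref{lem:quad} and a union
bound, it is $\delta$-likely that $\|H\|\le2+\eta$ and, for all $a\in[n]$ and $m=1,2$,
\begin{equation}\label{cols}
H_{aa}=\sqrt2\,\langle h_a,e_a\rangle=O(\delta),\qquad
h_a^T(G^{(a)})^mh_a=\frac1n\tr(G^{(a)})^m+O(\delta).
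\end{equation}
We work on this event. Every principal submatrix of $H$ then has norm at most $2+\eta$, and block
inversion gives
\[
G=G^{(a)}+G_{aa}\,(e_a+G^{(a)}h_a)(e_a+G^{(a)}h_a)^T,\qquad
G_{aa}\,\big(z-H_{aa}-h_a^TG^{(a)}h_a\big)=1 .
\]
In particular, $(G^2)_{aa}=\|Ge_a\|^2=G_{aa}^2\big(1+h_a^T(G^{(a)})^2h_a\big)$. For $m=1,2$, the
matrix $G^m-(G^{(a)})^m$ has rank at most $2$ and norm $O(1)$, so the normalized trace in
\eqref{cols} equals $g_m+O(1/n)$. Thus, uniformly in $a$,
\begin{equation}\label{diag}
G_{aa}(z-g_1)=1+O(\delta),\qquad (G^2)_{aa}=G_{aa}^2(1+g_2)+O(\delta).
\end{equation}

\smallskip\noindent\textbf{The Two Traces.}
Since $0\le G_{aa}\le1/\eta$, the first relation forces $z-g_1\ge\eta/2$. So all the $G_{aa}$ lie
within $O(\delta)$ of $(z-g_1)^{-1}$, and hence of their average $g_1$. Averaging \eqref{diag} over
$a$ and using $z=t+1/t$, we obtain
\[
(g_1-t)(g_1-1/t)=O(\delta),\qquad g_2=g_1^2(1+g_2)+O(\delta).
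\]
The second equation selects the root of the first. Indeed, as $g_2\ge0$, it gives
$g_1^2\le1+O(\delta)$, so $t-g_1\ge(t-1)/2$ for small $\delta$. Therefore $g_1=1/t+O(\delta)$. The
second equation now reads $(1-t^{-2})g_2=t^{-2}+O(\delta)$, which is the claim for $g_2$.

\smallskip\noindent\textbf{The Spikes.}
Condition on $H$ and apply Lemma \ref{lem:quad} to $x_j$, with $\rho=p$ and $M=G^m$. This gives
$x_j^TG^mx_j=g_m+O(\delta)$, and in particular $\|x_j\|=O(1)$. For $l\ne j$, condition also on $x_l$
and take $w=G^mx_l$. This gives $x_j^TG^mx_l=O(\delta\|x_l\|)=O(\delta)$. These are $O(1)$ events,
each $\delta$-likely, and we let $\mathcal A_t$ be their intersection with the event above.
\end{proof}

\subsection{Convergence of Top Eigenvalues}

The limit of $g_2$ blows up as $t\downarrow1$, and this forces eigenvalues of $H$ to reach the edge.

\begin{lemma}\label{lem:edge}
Under Assumption \ref{as:sparse}, $\lambda_i(H)\toP2$ for each fixed $i\ge1$.
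\end{lemma}

\begin{proof}
Lemma \ref{lem:norm} gives the upper bound. Given $\epsilon>0$, fix $t>1$ with $t^2-1<\epsilon^2$.
If $\lambda_i(H)\le2-\epsilon$, then $g_2\le\epsilon^{-2}+i/(n\eta^2)$. The probability of this tends
to $0$, because $g_2\toP(t^2-1)^{-1}>\epsilon^{-2}$ by Lemma \ref{lem:res}.
\end{proof}

\section{Proofs of Main Results}

Write $\lambda_i=\lambda_i(X)$ and $u_i=u_i(X)$. Fix $t>1$, and let $z$ and $G$ be as above. On
$\mathcal A_t$, define the unit vectors
\[
y_j(t)=\frac{Gx_j}{\|Gx_j\|},\qquad j\in[r].
\]
Lemma \ref{lem:res} gives $\|Gx_j\|^{-1}=\sqrt{t^2-1}+O(\delta)$, and therefore
\begin{equation}\label{overlap}
\langle y_j(t),x_l\rangle=\sqrt{1-t^{-2}}\;\mathbf 1_{\{l=j\}}+O(\delta).
\end{equation}
Since $(H-z)y_j(t)=-x_j/\|Gx_j\|$, the definition \eqref{model} and \eqref{overlap} yield
\begin{equation}\label{key}
(X-z)\,y_j(t)=\sqrt{1-t^{-2}}\;(\theta_j-t)\,x_j+O(\delta).
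\end{equation}

\subsection{Distinguishability Proof}

\begin{proof}[Proof of Theorem \ref{thm:val}]
We first bound the number of outliers and then exhibit that many.

\smallskip\noindent\textbf{At Most $s$ Outliers.}
On $\mathcal A_t$ we have $\|G^{1/2}UU^TG^{1/2}\|=\|U^TGU\|=1/t+O(\delta)\le1$ for small $\delta$.
This says that $UU^T\preceq G^{-1}=z-H$. As $\theta_j\le1$ for $j>s$, every unit vector $u$
orthogonal to $x_1,\dots,x_s$ satisfies $u^TXu\le u^T(H+UU^T)u\le z$. By the min-max principle,
\begin{equation}\label{count}
\lambda_{s+1}\le t+1/t\qquad\text{on }\mathcal A_t .
\end{equation}
Now let $i>s$ be fixed and let Assumption \ref{as:sparse} hold. Since $X\succeq H$, we have
$\lambda_i(H)\le\lambda_i\le\lambda_{s+1}$. Lemma~\ref{lem:edge} and \eqref{count}, with $t$
arbitrarily close to $1$, give $\lambda_i\toP2$.

\smallskip\noindent\textbf{Location of the Outliers.}
Suppose $s\ge1$. Let $t_*=(1+\theta_s)/2$, $z_*=t_*+1/t_*$, and $z_i=\theta_i+1/\theta_i$, so that
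$z_1>\dots>z_s>z_*$. Work on the $\delta$-likely event
\[
\mathcal A=\mathcal A_{t_*}\cap\mathcal A_{\theta_1}\cap\dots\cap\mathcal A_{\theta_s}.
\]
For $j=i\le s$ and $t=\theta_i$, the main term of \eqref{key} vanishes:
\begin{equation}\label{resid}
\|(X-z_i)\,y_i(\theta_i)\|=O(\delta).
\end{equation}
So $X$ has an eigenvalue within $O(\delta)$ of each $z_i$. For small $\delta$, these $s$ eigenvalues
are strictly decreasing in $i$ and exceed $z_*$. By \eqref{count} at $t_*$, at most $s$ eigenvalues
exceed $z_*$, counted with multiplicity. Hence, for each $i\le s$,
\begin{equation}\label{gap}
\lambda_i=z_i+O(\delta),\qquad\text{and}\qquad|\lambda_l-z_i|\ge c\quad\text{for all }l\ne i .
\end{equation}
This proves the tail bound, and with it the limit for $i\le s$.
\end{proof}

\subsection{Recovery Proof}

\begin{proof}[Proof of Theorem \ref{thm:vec}]
Both cases follow from \eqref{key}.

\smallskip\noindent\textbf{Outlier Eigenvectors.}
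Let $i\le s$, work on $\mathcal A$, and expand $y=y_i(\theta_i)$ in the eigenbasis of $X$. By
\eqref{gap} and \eqref{resid},
\[
c^2\sum_{l\ne i}\langle y,u_l\rangle^2\le\|(X-z_i)y\|^2=O(\delta^2).
\]
Thus $u_i=\pm y+O(\delta)$, and \eqref{overlap} gives
\[
\langle u_i,x_j\rangle=\pm\sqrt{1-\theta_i^{-2}}\;\mathbf 1_{\{j=i\}}+O(\delta),\qquad j\in[r].
\]
Squaring proves both tail bounds, and with them the limits for $i\le s$.

\smallskip\noindent\textbf{Edge Eigenvectors.}
Let Assumption \ref{as:sparse} hold. Fix $i>s$, $j\in[r]$, and $t>1$ with $t\ne\theta_j$. Taking the
inner product of \eqref{key} with $u_i$ gives, on $\mathcal A_t$,
\[
\sqrt{1-t^{-2}}\;|\theta_j-t|\;|\langle u_i,x_j\rangle|\le|\lambda_i-z|+O(\delta).
\]
By Theorem \ref{thm:val}, $|\lambda_i-z|\toP z-2=(t-1)^2/t$. Since $\delta$ can be taken arbitrarily
small, with probability tending to $1$ we have
\[
|\langle u_i,x_j\rangle|\le\frac{2(t-1)^2}{\sqrt{t^2-1}\;|\theta_j-t|}
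\le\frac{2(t-1)^{3/2}}{|\theta_j-t|}.
\]
The right side tends to $0$ as $t\downarrow1$. This includes the critical case $\theta_j=1$, where it
equals $2\sqrt{t-1}$. Hence $\langle u_i,x_j\rangle\toP0$.
\end{proof}

\begin{thebibliography}{AOSTY24}

\bibitem[AB23]{AB} F.~Augeri and A.~Basak. Large deviations of the largest eigenvalue of
supercritical sparse Wigner matrices. arXiv:2304.13364.

\bibitem[AOSTY24]{AOSTY} D.~J. Altschuler, P.~Oliveira Santos, K.~Tikhomirov, and P.~Youssef. On
spectral outliers of inhomogeneous symmetric random matrices. arXiv:2401.07852.

\bibitem[BBP05]{BBP} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e. Phase transition of the largest
eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33:1643--1697, 2005.

\bibitem[BGK16]{BGK} F.~Benaych-Georges and A.~Knowles. Lectures on the local semicircle law for
Wigner matrices. arXiv:1601.04055.

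\bibitem[BGN11]{BGN} F.~Benaych-Georges and R.~R. Nadakuditi. The eigenvalues and eigenvectors of
finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227:494--521, 2011.

\bibitem[BvH16]{BvH} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of
random matrices with independent entries. \emph{Ann. Probab.} 44:2479--2506, 2016.

\bibitem[CDF09]{CDF} M.~Capitaine, C.~Donati-Martin, and D.~F\'eral. The largest eigenvalues of
finite rank deformation of large Wigner matrices: convergence and nonuniversality of the
fluctuations. \emph{Ann. Probab.} 37:1--47, 2009.

\bibitem[DFW26a]{DFW} I.~Dumitriu, JD Flynn, and Z.~Wang. BBP phase transition for a doubly sparse
deformed model. arXiv:2603.04832.

\bibitem[DFW26b]{DFW2} I.~Dumitriu, JD Flynn, and Z.~Wang. Distinguishability and recovery for a
doubly sparse spiked Wigner model. arXiv:2610.23033.

\bibitem[DK70]{DK} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III.
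\emph{SIAM J. Numer. Anal.} 7:1--46, 1970.

\bibitem[DS01]{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and
Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, pages 317--366.
North-Holland, 2001.

\bibitem[FP07]{FP} D.~F\'eral and S.~P\'ech\'e. The largest eigenvalue of rank one deformation of
large Wigner matrices. \emph{Comm. Math. Phys.} 272:185--228, 2007.

\bibitem[GHLZ26]{GHLZ} R.~Geng, Z.~He, D.-Z. Liu, and G.~Zou. BBP transition for deformed
inhomogeneous random matrices. arXiv:2610.24796.

\bibitem[HWZ24]{HWZ} Y.~He, K.~Wang, and Y.~Zhu. Sparse Hanson--Wright inequalities with
applications. arXiv:2410.15652.

\bibitem[LvHY18]{LvHY} R.~Lata{\l}a, R.~van Handel, and P.~Youssef. The dimension-free structure of
nonhomogeneous random matrices. \emph{Invent. Math.} 214:1031--1080, 2018.

\bibitem[Pec06]{Pec} S.~P\'ech\'e. The largest eigenvalue of small rank perturbations of Hermitian
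random matrices. \emph{Probab. Theory Related Fields} 134:127--173, 2006.

\bibitem[RV13]{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian
concentration. \emph{Electron. Commun. Probab.} 18, no.~82, 2013.

\bibitem[Ver18]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press,
2018.

\bibitem[Zho15]{Zhou} S.~Zhou. Sparse Hanson--Wright inequalities for subgaussian quadratic forms.
arXiv:1510.05517.

\end{thebibliography}

\appendix
\section{Appendix}

The appendix of \cite{DFW} considers two variants of the model. The same argument handles both.

\subsection{Non-distinct Signals}

Suppose only that $\theta_1\ge\dots\ge\theta_r>0$. The proof of \eqref{count} and the arguments for
$i>s$ did not use distinctness. For a value $t>1$ taken by the signals, let $J=\{j:\theta_j=t\}$ and
$z=t+1/t$, and let $B$ be the matrix with columns $y_j(t)$, $j\in J$. On $\mathcal A$,
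Lemma~\ref{lem:res} and \eqref{key} give
\[
B^TB=I+O(\delta),\qquad(X-z)B=O(\delta).
\]
By the min-max principle for $(X-z)^2$, at least $|J|$ eigenvalues of $X$ lie within $O(\delta)$ of
$z$. The sizes of the sets $J$ sum to $s$. So by \eqref{count} these eigenvalues are exactly the
$\lambda_i$ with $i\in J$, and all others are at distance at least $c$ from $z$. Thus
Theorem~\ref{thm:val} holds as stated.

Let $P$ be the orthogonal projection onto the span of the $u_i$, $i\in J$. The gap gives
$PB=B+O(\delta)$, so $PB$ has rank $|J|$. Each $u_i$ with $i\in J$ can therefore be written as
$PB\alpha=B\alpha+O(\delta)$ with $\|\alpha\|=1+O(\delta)$. By \eqref{overlap},
\[
\sum_{j\in J}\langle u_i,x_j\rangle^2=1-\frac1{t^2}+O(\delta),\qquad
\langle u_i,x_j\rangle^2=O(\delta^2)\quad\text{for }j\notin J .
\]

\subsection{Varying Spike Sparsities}

Let $b_j$ have its own parameter $p_j$, and put $x_j=v_j/\sqrt{np_j}$. The law of the spikes enters
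only in the last step of Lemma \ref{lem:res}, where Lemma \ref{lem:quad} is applied to one spike at
a time. Taking $\rho=p_j$ there proves Theorems \ref{thm:val} and \ref{thm:vec} with
$p=\min_jp_j$. No relation between the smallest and the largest $p_j$ is needed.

\end{document}
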